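# Dummy Mechanisms for Hiding Probability Distributions under Repeated Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tupling mechanism of Kawamoto and Murakami hides the distribution of its input by reporting the input among dummies. For distributions on $N$ points with all probabilities at most $B/N$, the number of dummies it needs does not depend on $N$. We study how far this guarantee can be extended when one mechanism is run $T\ge2$ times, with independent randomness, on the same input. Dummies chosen independently of the input must then number $\Omega(N^{1-1/T})$, for $B\ge4$, $\delta\le1/2$ and $N$ divisible by $4$. In contrast, for $B\ge2$ and all sufficiently large $N$, we construct a mechanism that always includes the exact input, uses $(B/\delta)^{O(T\log T)}$ dummies, and provides $(0,\delta)$-distribution privacy for the $T$ reports together. It chooses its dummies by adding noise in an arithmetic quotient of a product of hyperbolic planes. We also prove that for $\varepsilon\le1$, $\delta\le10^{-6}$ and large $N$, every dummy mechanism providing $(\varepsilon,\delta)$-distribution privacy in this setting needs $(B/\delta)^{\Omega(T)}$ dummies. This determines the optimal exponent up to a factor $O(\log T)$.

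**Keywords:** distribution privacy · tupling mechanism · compositionality · intersection attack · lower bound · spectral gap

## 1 Introduction

*Distribution privacy* (DistP), introduced by Kawamoto and Murakami [13], asks that the output of a local mechanism reveal little about the distribution from which its input was drawn. In a location based service, for example, a user may be willing to disclose a few candidate locations, as long as the provider cannot tell whether she follows the distribution of people at home or that of people who are out.

Their *tupling mechanism* achieves this by sending the location together with $k$ random dummies. Let there be $N$ locations, and let $\Lambda_B$ be the set of distributions that give each location probability at most $B/N$. By [13, Theorem 3], for $0<\varepsilon\le1$,
$$k=O\big(B^2\varepsilon^{-2}\log(2/\delta)\big)\tag{1}$$
dummies provide $(\varepsilon,\delta)$-DistP for all of $\Lambda_B$. The user need not know which attribute the attacker is after, and the cost does not grow with $N$.

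Now suppose that the same location is reported twice, say by two applications or by two members of a household. When $k\ll\sqrt N$, the two tuples are likely to have only the true location in common, and the protection disappears.

The composition theorem for shared inputs in [13] does not prevent this. It is proved for lifted adjacency relations, for which DistP implies differential privacy, and it does not cover $\Lambda_B$. Requiring differential privacy is also costly, since it forces a tuple containing the true location to have $\Omega(N)$ entries.

We therefore ask whether any mechanism can keep the number of dummies independent of $N$ under $T$ independent runs, and at what price.

**Our contributions.**

- We construct the *hyperbolic tupling mechanism*. For $T,B\ge2$ and all sufficiently large $N$, it has no quality loss, uses $(B/\delta)^{O(T\log T)}$ dummies, and provides $(0,\delta)$-DistP for $T$ reports w.r.t. $\Lambda_B$ (Theorem 2).
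- We prove a lower bound for all mechanisms, including those that correlate the dummies, let them depend on the input, or perturb the input (Theorem 1). For tuples containing the input it gives $(B/\delta)^{\Omega(T)}$ dummies, when $T,B\ge2$, $\varepsilon\le1$, $\delta\le10^{-6}$ and $N$ is large. In particular, the logarithmic dependence on $1/\delta$ in (1) is impossible already for two reports.
- We show that if each report contains the input among $k$ dummies and $N\ge60(k+1)$, then $O(\log(k+1))$ reports reveal some roughly balanced binary attribute, however the dummies are chosen (Proposition 2).

The results concern runs that share no state, and protection of the whole class $\Lambda_B$. The construction is an existence result: its constants are large, and we do not estimate how large $N$ must be. The proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Distribution Privacy

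Let $\mathcal X$ be a set of $N$ inputs, and let $\mathbb D\mathcal Z$ be the set of distributions over a finite set $\mathcal Z$. A mechanism is a map $Q:\mathcal X\to\mathbb D\mathcal Z$. Its lifting is $Q^\#(\lambda)[R]=\sum_x\lambda[x]\,Q(x)[R]$.

**Definition 1 (DistP [13]).** $Q$ provides *$(\varepsilon,\delta)$-DistP w.r.t.* $\Lambda\subseteq\mathbb D\mathcal X$ if for all $\lambda,\lambda'\in\Lambda$ and all $R\subseteq\mathcal Z$,
$$Q^\#(\lambda)[R]\le e^\varepsilon Q^\#(\lambda')[R]+\delta .$$

We work with $\Lambda_B=\{\lambda:\lambda[x]\le B/N\text{ for all }x\}$. This is the class $\Lambda_{\beta,0,A}$ of [13], with $\beta=B/N$ and $A$ the identity.

### 2.2 Products of Hyperbolic Planes

For $p,y\in\mathbb R^3$ let $[p,y]=p_0y_0-p_1y_1-p_2y_2$. The hyperbolic plane is $\mathbb H=\{p:[p,p]=1,\ p_0>0\}$, and its distance $d$ is given by $\cosh d(p,y)=[p,y]$. Put $u(p,y)=[p,y]-1$.

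We divide the area measure by $2\pi$, so that the disc $\{y:u(p,y)\le t\}$ has measure $t$. Then
$$h_a(p,y)=a\,e^{-a\,u(p,y)}$$
is a probability density in $y$, under which $u(p,y)$ is exponential with mean $1/a$.

For $p,y\in\mathbb H^r$ and $a\in(0,\infty)^r$, subscripts refer to the $r$ factors. We write $u(p,y)=\sum_ju(p_j,y_j)$ and $h_a(p,y)=\prod_jh_{a_j}(p_j,y_j)$.

### 2.3 Arithmetic Quotients

For $r\ge2$, fix a totally real number field of degree $r$. Fix a quaternion division algebra over it that splits at every real place, and a maximal order $\mathcal O$. For $n\ge1$, let $\Gamma_n$ be the group of elements of $\mathcal O$ that have reduced norm $1$ and are congruent to $1$ modulo $3^n\mathcal O$. It acts on $\mathbb H^r$ through the $r$ real embeddings. We use only the following known properties.

**Fact 1.**

(a) Each $\Gamma_n$ is discrete and acts freely on $\mathbb H^r$ with compact quotient. The groups decrease, are normal in $\Gamma_1$, have trivial intersection, and satisfy $[\Gamma_n:\Gamma_{n+1}]\le|\mathcal O/3\mathcal O|=81^r$.

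(b) The functions of mean zero in $L^2(\Gamma_n\backslash\mathbb H^r)$ have an orthonormal basis of joint eigenfunctions of the nonnegative Laplacians of the $r$ factors. All $r$ eigenvalues of each of them are at least $3/16$.

Part (a) is classical; see [15, §1.2], with Minkowski's lemma for freeness. Part (b) follows from the Jacquet–Langlands correspondence [10] and the Gelbart–Jacquet bound [8]. A stronger bound is recorded in the introduction of [15].

## 3 Distribution Privacy under Repeated Reports

### 3.1 Modeling Repeated Reports

**Definition 2 (DistP for $T$ reports).** Let $Q^T(x)$ be the distribution of $T$ independent samples from $Q(x)$. We say that $Q$ provides DistP *for $T$ reports* if $Q^T$ provides DistP.

This is the shared-input composition $\odot$ of [13], in the case where each run appends a fresh report without consulting the earlier ones.

**Definition 3 (Dummy mechanism, list size).** A *$k$-dummy mechanism* is a mechanism $Q:\mathcal X\to\mathbb D(\mathcal X^{k+1})$ whose output always contains its input.

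A general mechanism $Q:\mathcal X\to\mathbb D\mathcal Z$ has *list size $\ell$* if there are sets $L(z)\subseteq\mathcal X$ of size at most $\ell$ such that $\Pr[X\in L(Z)]\ge9/10$, where $X$ is uniform and $Z\sim Q(X)$.

A $k$-dummy mechanism has no quality loss, and it has list size $k+1$.

List size also covers perturbation. Suppose that $Q$ outputs $k+1$ points $y_i$, and that its expected quality loss $\mathbb E\min_i\operatorname{dist}(X,y_i)$ for uniform $X$ is at most $q$. If at most $b$ inputs lie within distance $10q$ of any one point, then $Q$ has list size $(k+1)b$ by Markov's inequality.

### 3.2 Limits of Existing Mechanisms

The tupling mechanism draws its dummies independently of the input. No choice of their joint distribution withstands the intersection attack.

**Proposition 1 (Input-independent dummies).** *Let $B\ge4$, and let $N$ be divisible by $4$. Suppose that the joint distribution of the dummies of a $k$-dummy mechanism does not depend on the input. If the mechanism provides $(\varepsilon,\delta)$-DistP for $T$ reports w.r.t. $\Lambda_B$, then*
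$$k\ge\tfrac12(1-\delta)^{1/T}N^{1-1/T}.$$

Next, suppose that a $k$-dummy mechanism is $(\varepsilon,\delta)$-differentially private for all pairs of inputs. On any input, each $x$ must then appear with probability at least $(1-\delta)e^{-\varepsilon}$. Hence $k+1\ge(1-\delta)e^{-\varepsilon}N$.

## 4 Lower Bounds for Arbitrary Mechanisms

**Theorem 1 (Lower bound).** *Let $T\ge2$, $B\ge2$, $\varepsilon\ge0$ and $0<\delta\le1/120$. If a mechanism of list size $\ell$ provides $(\varepsilon,\delta)$-DistP for $T$ reports w.r.t. $\Lambda_B$, then*
$$\ell\ \ge\ \min\left\{\frac{\delta N}{10^5B},\ \left(\frac{B^2}{2\cdot10^5\,e^\varepsilon\,\delta}\right)^{\lfloor T/2\rfloor/4}\right\}.$$

The attacker need not identify the input $x$. The first report leaves $\ell$ candidates, so $T/2$ reports let him predict the distribution $Q(x)$ to within a divergence of about $(2\ln\ell)/T$. We mark a sparse random set of outputs, and let the attribute record whether $Q(x)$ reaches a mark. Two independent predictions then detect the attribute with very few false positives.

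A simpler form of this attack also applies when $\delta$ is large.

**Proposition 2 (Logarithmically many reports reveal an attribute).** *Let $Q$ be a $k$-dummy mechanism with $N\ge60(k+1)$, and let $T\ge1$. Then $\mathcal X$ can be partitioned into two sets of size at least $N/3$, whose uniform distributions are distinguished from $T$ reports with error probabilities summing to at most $6\sqrt{\ln(k+1)/T}$.*

Under $(\varepsilon,\delta)$-DistP w.r.t. $\Lambda_3$, these errors sum to at least $(1-\delta)e^{-\varepsilon}$. So for $B\ge3$, every $\varepsilon$ and every $\delta<1$, DistP for $T$ reports requires
$$k+1\ge\min\big\{N/60,\ \exp\big((1-\delta)^2e^{-2\varepsilon}T/36\big)\big\}.$$

## 5 Distribution Obfuscation by Hyperbolic Dummies

### 5.1 Hyperbolic Tupling Mechanism

The mechanism has public parameters $r$, $k$, a group $\Gamma=\Gamma_n$, and a point $p_x\in\mathbb H^r$ for each $x\in\mathcal X$. These points are unrelated to the geography of $\mathcal X$. For $y\in\mathbb H^r$, let
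$$S(y)=\{x'\in\mathcal X:\ u(p_{x'},\gamma y)\le3r\text{ for some }\gamma\in\Gamma\}.$$
The parameters will be chosen so that $|S(y)|\le k$ for all $y$.

> **Algorithm 1 (Hyperbolic tupling mechanism).** On input $x$:
> 1. Draw $Y\in\mathbb H^r$ with density $e^{-u(p_x,\cdot)}$.
> 2. Output $S(Y)\cup\{x\}$ in a fixed order of $\mathcal X$, repeating the last entry to reach length $k+1$.

### 5.2 Privacy and Cost of the Mechanism

**Theorem 2 (DistP of the hyperbolic tupling mechanism).** *There is an absolute constant $C$ with the following property. For $T\ge2$, $B\ge2$, $0<\delta\le1$ and all $N\ge N_0(T,B,\delta)$, the parameters of Algorithm 1 can be chosen so that it is a $k$-dummy mechanism with*
$$k+1\le(B/\delta)^{C\,T\ln T}$$
*that provides $(0,\delta)$-DistP for $T$ reports w.r.t. $\Lambda_B$.*

Intuitively, $T$ reports locate $p_x$ only to within $1/\sqrt T$ in each hyperbolic factor. By Fact 1(b), this uncertainty in a single factor shrinks *every* function of mean zero on the quotient by a factor $1-\Omega(1/T)$. The effects of the $r$ factors multiply, so $r=O(T\log(B/\delta))$ factors hide every attribute. To imitate the continuous space at this resolution we need $T^{O(r)}$ points per unit volume, and this gives the number of dummies.

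Together, the two theorems bound the optimal cost from both sides.

**Corollary 1 (Optimal number of dummies).** *Let $T\ge2$, $B\ge2$, $0\le\varepsilon\le1$ and $0<\delta\le10^{-6}$. Let $k^*$ be the least $k$ for which some $k$-dummy mechanism provides $(\varepsilon,\delta)$-DistP for $T$ reports w.r.t. $\Lambda_B$. For all sufficiently large $N$,*
$$(B/\delta)^{T/100}\ \le\ k^*+1\ \le\ (B/\delta)^{C\,T\ln T}.$$

## 6 Related Work

**Composition.** DistP [13, 14] is closely related to Pufferfish privacy [16], which does not compose in general. Song et al. [20] give composable mechanisms for particular classes of priors.

The closest work on composition is that of Bai et al. [1]. They exhibit mechanisms, one of them with a single dummy, that leak nothing in one run and reveal the input after a few. They also show that linear composition over arbitrarily many runs forces inequalities in the style of differential privacy. We instead fix the number of runs and bound its cost. To our knowledge, this cost has not been studied before.

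**Hiding sources of high entropy.** For one report, $(0,\delta)$-DistP w.r.t. $\Lambda_B$ is the indistinguishability notion behind entropic security [18, 6]. Our last step, from a spectral bound to indistinguishability, follows Dodis and Smith [6].

Lists that contain a request and hide a correlated attribute also appear in latent-variable retrieval [19] and ON-OFF privacy [21]. The latter, like the memoization in RAPPOR [7], lets the user remember earlier reports. A user who can do this may simply repeat her first report, and our lower bounds do not apply to her.

**High-dimensional expanders.** The closest earlier construction comes from Dinur and Kaufman [5]. Identify the inputs with the top faces of a bounded-degree $d$-dimensional expander, and report all top faces through a random vertex of the input. Their eigenvalue bound of about $T/d$ gives DistP for $T$ reports when $d$ is of order $TB/\delta^2$.

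Thus independence of $N$ can already be extracted from [5] for suitable $N$. However, the resulting lists are at least exponential in $TB/\delta^2$, whereas ours are polynomial in $B/\delta$ for each $T$. Dikstein and Hopkins [4] sharpen the sampling bounds for these complexes, and prove degree lower bounds for certain of them. Theorem 1 assumes no simplicial structure.

**Techniques.** Jordan and Livné [12] used arithmetic quotients to obtain simultaneous expansion in commuting directions, for products of trees. Our noise is the hyperboloid distribution, whose sufficient statistic is classical [11]. Lemma 1 is the standard bound for prediction by a Bayes mixture [3]. The Poisson marks are borrowed from correlated sampling, as in [17]. Lemma 5 adapts the upper barrier argument of Batson, Spielman and Srivastava [2].

## 7 Conclusion

On large domains, every distribution in $\Lambda_B$ can be hidden from $T$ independent reports of the same input, with no quality loss and with a number of dummies independent of the domain size. In the range of Corollary 1, that number is a power of $B/\delta$ with exponent between $\Omega(T)$ and $O(T\log T)$.

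We have not closed the factor $\log T$ in the exponent. It also remains to find a construction with practical constants.

## Appendix A: Proofs of Technical Results

### A.1 Input-Independent Dummies

*Proof of Proposition 1.* The probabilities with which the points occur as dummies sum to at most $k$. So at least $N/2$ points occur as dummies with probability at most $2k/N$. Choose disjoint sets $S_0,S_1$ of $N/4$ such points, and let $\lambda_0,\lambda_1\in\Lambda_4$ be their uniform distributions.

Let $R$ be the event that no point of $S_1$ occurs in all $T$ reports. It has probability $0$ under $\lambda_1$, and probability at least $1-N(2k/N)^T$ under $\lambda_0$. Hence $\delta\ge1-N(2k/N)^T$. ∎

### A.2 Lower Bounds for Arbitrary Mechanisms

Fix $Q$, and sets $L(z)$ of size at most $\ell$ as in Definition 3. Let $X$ be uniform. Given $X$, let $Z_1,Z_2,\dots$ be independent samples from $Q(X)$. Let $G$ be the event $X\in L(Z_1)$.

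**Lemma 1 (Prediction).** *For each $n\ge1$ there is a distribution $\mu\in\mathbb D\mathcal Z$, computed from $Z_1,\dots,Z_n$, such that*
$$\mathbb E\big[1_G\,\mathrm{KL}(Q(X)\,\|\,\mu)\big]\le(\ln\ell)/n .$$

*Proof.* For $t\ge1$ put
$$w_t=\sum_{x\in L(Z_1)}\prod_{j=2}^tQ(x)[Z_j],\qquad \mu_t[z]=\frac1{w_t}\sum_{x\in L(Z_1)}Q(x)[z]\prod_{j=2}^tQ(x)[Z_j],$$
with $\mu_t$ uniform if $w_t=0$. On $G$, almost surely all $w_t$ are positive, and
$$\prod_{t=1}^n\mu_t[Z_{t+1}]=\frac{w_{n+1}}{w_1}\ge\frac1\ell\prod_{t=1}^nQ(X)[Z_{t+1}].$$
Taking logarithms and expectations gives $\sum_{t=1}^n\mathbb E[1_G\,\mathrm{KL}(Q(X)\|\mu_t)]\le\ln\ell$. Take $\mu=\mu_t$ for the smallest term. ∎

Give $\Omega=\mathcal Z\times[0,\infty)$ the product $|\cdot|$ of counting measure and Lebesgue measure. Define
$$U(x)=\{(z,s)\in\Omega:\ x\in L(z),\ s<Q(x)[z]\}.$$
Then $|U(x)|\le1$, and each point of $\Omega$ lies in at most $\ell$ of the sets $U(x)$.

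Let $\Pi$ be a Poisson process of intensity $\tau$ on $\Omega$, independent of $X$ and the reports. Call a set *marked* if it meets $\Pi$. A fixed set $A$ is marked with probability $1-e^{-\tau|A|}\le\tau|A|$. Let
$$S_0=\{x:U(x)\text{ is marked}\}.$$

**Lemma 2 (Concentration).** *Let $A\subseteq U(X)$ be determined by $X$ and finitely many reports. Then $\Pr[A\text{ is marked}\mid\Pi]$ has variance at most $\tau\ell/N$.*

*Proof.* For fixed sets $A,A'$, the indicators of being marked have covariance
$$e^{-\tau|A\cup A'|}\big(1-e^{-\tau|A\cap A'|}\big)\le\tau|A\cap A'|.$$
The variance is the average of this covariance over two independent copies $(X,A)$ and $(X',A')$. It is therefore at most $\tau\,\mathbb E|U(X)\cap U(X')|\le\tau\ell/N$. ∎

*Proof of Theorem 1.* Put
$$n=\lfloor T/2\rfloor,\qquad K=\frac{\ln\ell}{n},\qquad M=e^{2K+2/e},\qquad\tau=\frac{24\delta}{B}\le\frac1{5B}\le\frac1{10}.$$
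We may assume that $\ell<\delta N/(10^5B)=\tau N/(2.4\cdot10^6)$.

With $\mu$ from Lemma 1, let $W=\{(z,s):s<M\mu[z]\}$. Build $W'$ in the same way from $Z_{n+1},\dots,Z_{2n}$. Given $X$, the sets $W$ and $W'$ are independent and identically distributed. Let $q_x(\omega)=\Pr[\omega\in W\mid X=x]$, so that $\int_\Omega q_x=M$.

*Step 1: detection.* Draw a fresh $Z\sim Q(X)$, and let $i=\ln(Q(X)[Z]/\mu[Z])$. Since $\ln v\le v/e$, the negative part of $i$ has expectation at most $1/e$. Hence $\mathbb E[1_G\max(i,0)]\le K+1/e$, and Markov's inequality gives $\Pr[G,\ i>\ln M]\le1/2$.

Draw $s$ uniformly from $[0,Q(X)[Z])$. Then $(Z,s)$ is uniform on a set of measure $1$ that contains $U(X)$. It lies in $U(X)\cap W$ whenever $X\in L(Z)$ and $i\le\ln M$. Each of the events $X\in L(Z)$ and $G$ fails with probability at most $1/10$. Therefore
$$\mathbb E\int_{U(X)}q_X=\mathbb E|U(X)\cap W|\ge1-\tfrac1{10}-\tfrac1{10}-\tfrac12=0.3 .$$

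Let $A=U(X)\cap W\cap W'$. By the Cauchy–Schwarz inequality, $\mathbb E|A|=\mathbb E\int_{U(X)}q_X^2\ge0.09$.

Let $D=\Pr[A\text{ is marked}\mid\Pi]$. Since $|A|\le1$, concavity gives $\mathbb ED\ge0.09(1-e^{-\tau})\ge0.0855\,\tau$. This exceeds $\tau/12$ by more than $\tau/500$. By Lemma 2 and Chebyshev's inequality,
$$\Pr[D<\tau/12]\le\frac{500^2\,\ell}{\tau N}<\frac14 .$$

*Step 2: false positives.* Let $H(x)=\{\omega:q_x(\omega)\ge8\tau M\}$, so that $|H(x)|\le1/(8\tau)$. Define
$$S_1=\{x:H(x)\text{ is not marked}\},\qquad F=\Pr\big[(W\cap W')\setminus H(X)\text{ is marked}\mid\Pi\big].$$
Then
$$\mathbb E|S_0|\le\tau N,\qquad\mathbb E|\mathcal X\setminus S_1|\le\frac N8,\qquad\mathbb EF\le\tau\,\mathbb E\int_{\Omega\setminus H(X)}q_X^2\le8\tau^2M^2 .$$
Each of these three variables exceeds four times its bound with probability at most $1/4$. Together with Step 1, this lets us fix $\Pi$ so that
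$$D\ge\tau/12,\qquad|S_0|\le4\tau N,\qquad|S_1|\ge N/2,\qquad F\le32\tau^2M^2 .$$

*Step 3: the two distributions.* Let $\lambda_0$ give mass $B/N$ to each point of $S_0$. This uses total mass at most $4\tau B<1$. Spread the rest evenly over the other points, each of which receives at most $1/N$. Let $\lambda_1$ be uniform on $S_1$. Both distributions belong to $\Lambda_B$.

Let $R$ be the event that $W\cap W'$ is marked. With $\Pi$ fixed, it depends only on the reports.

- If $A$ is marked, then $X\in S_0$ and $R$ occurs. So $R$ has probability at least $BD\ge2\delta$ under $\lambda_0$.
- If $X\in S_1$ and $R$ occurs, then $(W\cap W')\setminus H(X)$ is marked. So $R$ has probability at most $2F\le64\tau^2M^2$ under $\lambda_1$.

DistP now gives
$$\delta\le64e^\varepsilon\tau^2M^2=36864\,e^{4/e}\,e^\varepsilon\,\delta^2\,\ell^{4/n}/B^2 .$$
Since $36864\,e^{4/e}<2\cdot10^5$, the theorem follows. ∎

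*Proof of Proposition 2.* Let $L(z)$ be the set of entries of $z$. Then $\ell=k+1$, the event $G$ always holds, and $|U(x)|=1$ for every $x$. Apply Lemma 1 with $n=T$. Put $K=(\ln\ell)/T$, $\tau=\ln2$, and $W=\{(z,s):s<\mu[z]\}$.

The test declares that $X\in S_0$ if and only if $W$ is marked. It can err only if the symmetric difference $U(X)\triangle W$ is marked. By Pinsker's inequality,
$$\mathbb E|U(X)\triangle W|=\mathbb E\|Q(X)-\mu\|_1\le\sqrt{2K}.$$
So the error probability for uniform $X$, averaged over $\Pi$, is at most $\ln2\cdot\sqrt{2K}\le\sqrt K$. With probability at least $1/2$ over $\Pi$, it is at most $2\sqrt K$.

The fraction $|S_0|/N$ has mean $1/2$, and by Lemma 2 its variance is at most $(\ln2)/60$. It therefore leaves $[1/3,2/3]$ with probability less than $1/2$.

Fix $\Pi$ with both properties. The error probabilities conditional on $X\in S_0$ and on $X\notin S_0$ then sum to at most $6\sqrt K$. ∎

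### A.3 Properties of the Hyperbolic Tupling Mechanism

Let $\Gamma=\Gamma_n$ and $\mathcal M=\Gamma\backslash\mathbb H^r$. Let $V$ be the volume of $\mathcal M$, and let $m$ be its uniform probability measure. We identify functions on $\mathcal M$ with $\Gamma$-invariant functions on $\mathbb H^r$.

A *test* is a Borel function $F:(\mathbb H^r)^T\to[0,1]$ that is invariant under the diagonal action of $\Gamma$. We write $\mathbb E_pF$ for its expectation at $T$ independent samples $Y_1,\dots,Y_T$ with density $e^{-u(p,\cdot)}$.

We first show that $T$ samples amount to a single, more concentrated sample.

**Lemma 3 (Sufficient statistic).** *There is a probability distribution $\pi$ on $[T,\infty)$, with mean at most $2T$, such that the following holds. For every test $F$ there is a Borel function $f:[T,\infty)^r\times\mathcal M\to[0,1]$ with*
$$\mathbb E_pF=\int\!\!\int_{\mathbb H^r}f(a,z)\,h_a(p,z)\,dz\,d\pi^r(a)\qquad\text{for all }p .$$

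*Proof.* Consider one factor. For $y_1,\dots,y_T\in\mathbb H$, write $\sum_ty_t=az$ with $a>0$ and $z\in\mathbb H$. Then $a^2=\sum_{t,t'}[y_t,y_{t'}]\ge T^2$.

The map $(y_t)\mapsto(a,z)$ is proper. An isometry applied to all $y_t$ fixes $a$ and moves $z$ by the same isometry. By uniqueness of the invariant measure on $\mathbb H$, the image of $dy_1\cdots dy_T$ has the form $\nu(da)\,dz$.

The joint density of the samples is
$$e^{T-a[p,z]}=a^{-1}e^{T-a}\,h_a(p,z).$$
Hence $\pi(da)=a^{-1}e^{T-a}\nu(da)$ is the law of $a$, for every $p$. Its mean is at most $2T$, because $a\le a[p,z]=\sum_t(1+u(p,y_t))$.

Apply this map in each of the $r$ factors. Let $f$ be the Radon–Nikodym derivative of the image of $F\,dy$ with respect to the image of $dy$. Both images are $\Gamma$-invariant and $\Gamma$ is countable, so $f$ has a $\Gamma$-invariant version with values in $[0,1]$. The joint density depends only on $(a,z)$, which gives the identity. ∎

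Let $\mathcal H$ be the real Hilbert space $L^2(\pi^r\otimes m)$, and put
$$\varphi_p(a,z)=V\sum_{\gamma\in\Gamma}h_a(p,\gamma z),\qquad\psi_p=\varphi_p-1 .$$
Unfolding the sum gives $\langle\varphi_p,1\rangle=1$ and $\int\varphi_p\,dm(p)=1$. In Lemma 3 it gives $\mathbb E_pF=\langle f,\varphi_p\rangle$.

**Lemma 4 (Norm and spectral bounds).** *There is an absolute constant $c\in(0,1/2]$ such that for all $n\ge n_0(r)$:*

(i) *$\|\psi_p\|^2\le2VT^r$ for every $p$;*

(ii) *$\int\langle f,\psi_p\rangle^2\,dm(p)\le e^{-cr/T}\|f\|^2$ for every $f\in\mathcal H$.*

*Proof.* (i) By unfolding,
$$\|\psi_p\|^2\le\|\varphi_p\|^2=V\sum_{\gamma\in\Gamma}\int\!\!\int h_a(p,z)\,h_a(\gamma p,z)\,dz\,d\pi^r(a).$$
In one factor, write $p+p'=2bo$ with $o\in\mathbb H$ and $b=\cosh(d(p,p')/2)$. For $a\ge1$,
$$\int h_a(p,z)\,h_a(p',z)\,dz=\frac a{2b}\,e^{-2a(b-1)}\le\frac a2\,e^{-2(b-1)}.$$
Since $\pi$ has mean at most $2T$, we obtain $\|\varphi_p\|^2\le VT^r\sum_{\gamma\in\Gamma}\kappa(p,\gamma p)$, where
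$$\kappa(p,p')=\exp\Big(-2\sum_j\big(\cosh(d(p_j,p'_j)/2)-1\big)\Big).$$

The number of points of a $\Gamma_1$-orbit in a ball grows at most exponentially with the radius. So $\sum_{\gamma\in\Gamma_1}\kappa(p,\gamma p)$ converges uniformly on a compact fundamental domain of $\Gamma_1$. The groups $\Gamma_n$ decrease to the trivial group. Hence $\sum_{\gamma\in\Gamma_n\setminus\{1\}}\kappa(p,\gamma p)\le1$ on that domain for all large $n$. By normality this sum is $\Gamma_1$-invariant, so the bound holds for all $p$. The identity element contributes $1$, which proves (i).

(ii) Let $(P_ag)(p)=\int g(z)h_a(p,z)\,dz$. Let $g$ be one of the eigenfunctions in Fact 1(b). Its eigenvalue in factor $j$ is $s(1-s)$ for some $s$ with $\operatorname{Re}s\in[1/4,3/4]$.

By the mean value property of eigenfunctions [9, Ch. 1], averaging $g$ over the circle $u(p_j,\cdot)=t$ in that factor multiplies it by
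$$\Xi_s(t)=\frac1{2\pi}\int_0^{2\pi}\big(1+t+\sqrt{t^2+2t}\,\cos\theta\big)^{-s}d\theta .$$
We have $|\Xi_s|\le\Xi_{\operatorname{Re}s}$. For real $s$, the function $\Xi_s$ is convex in $s$ and equals $\Xi_{1-s}$. Hence $|\Xi_s|\le\Xi$, where $\Xi=\Xi_{1/4}$.

The function $\Xi$ is positive and smooth on $[0,\infty)$. It satisfies $\Xi(0)=1$ and the radial eigenvalue equation
$$\big((t^2+2t)\,\Xi'\big)'=-\tfrac3{16}\,\Xi .$$
Thus $\Xi'(0)=-3/32$, and $\Xi'<0$ everywhere. So $\Xi(t)\le1-c_0\min(t,1)$, where $c_0=\min_{[0,1]}|\Xi'|>0$.

If $t$ is exponential with mean $1/a_j\le1$, then $\mathbb E\min(t,1)\ge1/(ea_j)$. So $P_a$ is diagonal in the basis of Fact 1(b), and its norm on functions of mean zero is at most
$$\sigma(a)=\prod_j\Big(1-\frac{c_0}{ea_j}\Big).$$

Let $f_a$ be $f(a,\cdot)$ minus its mean. Then $\langle f,\psi_p\rangle=\int(P_af_a)(p)\,d\pi^r(a)$. By the Minkowski and Cauchy–Schwarz inequalities,
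$$\int\langle f,\psi_p\rangle^2dm(p)\le\Big(\int\sigma(a)\,\|f_a\|\,d\pi^r(a)\Big)^2\le\|f\|^2\int\sigma^2\,d\pi^r .$$
Finally, $\sigma^2\le\sigma$, and $\int a^{-1}d\pi\ge1/(2T)$ by Jensen's inequality. So the last integral is at most $(1-c_0/(2eT))^r$. Take $c=c_0/(2e)$. ∎

Next we replace $\mathcal M$ by exactly $N$ points of equal weight.

**Lemma 5 (Choice of points).** *Let $D,\rho>0$. Suppose that $\|\psi_p\|^2\le D$ for all $p$, and that $\int\langle f,\psi_p\rangle^2dm(p)\le\rho\|f\|^2$ for all $f$. Then for every $N$ there are points $p_1,\dots,p_N$ such that*
$$\sum_{i=1}^N\langle f,\psi_{p_i}\rangle^2\le(2D+2\rho N)\,\|f\|^2\qquad\text{for all }f\in\mathcal H .$$

*Proof.* The positive operator $J=\int\psi_p\psi_p^*\,dm(p)$ satisfies $\operatorname{tr}J\le D$ and $J\preceq\rho I$. The case $J=0$ is trivial, so assume $J\ne0$.

We choose the points one at a time. Let $A$ be the sum of $\psi_{p_i}\psi_{p_i}^*$ over the points chosen so far. We maintain a number $b>\|A\|$ with
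$$\operatorname{tr}\big(J(bI-A)^{-1}\big)\le\tfrac12 .$$
Initially $A=0$ and $b=2D$. It suffices to show that one point can be added while $b$ increases by $2\rho$.

Put $R_0=(bI-A)^{-1}$ and $R=((b+2\rho)I-A)^{-1}$. These operators commute, and $R_0-R=2\rho R_0R\succeq2\rho R^2$. So
$$\Delta:=\operatorname{tr}(JR_0)-\operatorname{tr}(JR)\ge2\rho\operatorname{tr}(JR^2)>0 .$$
For $p\sim m$ we have
$$\mathbb E\langle\psi_p,R\psi_p\rangle=\operatorname{tr}(JR)<\tfrac12,\qquad\mathbb E\langle\psi_p,RJR\psi_p\rangle=\operatorname{tr}(JRJR)\le\rho\operatorname{tr}(JR^2)\le\tfrac\Delta2 .$$
Hence some $\psi=\psi_p$ satisfies $\langle\psi,R\psi\rangle+\langle\psi,RJR\psi\rangle/\Delta<1$.

In particular $\langle\psi,R\psi\rangle<1$, which gives $\|A+\psi\psi^*\|<b+2\rho$. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}(JR)+\frac{\langle\psi,RJR\psi\rangle}{1-\langle\psi,R\psi\rangle}\le\operatorname{tr}(JR)+\Delta=\operatorname{tr}(JR_0)\le\tfrac12 .\qquad∎$$

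*Proof of Theorem 2.*

*Step 1: parameters.* Put
$$\rho=\frac{\delta^2}{64B},\qquad r=\Big\lceil\frac Tc\ln\frac1\rho\Big\rceil .$$
Then $e^{-cr/T}\le\rho$. Also $T2^{-r}\le Te^{-cr}\le T\rho^T\le\delta/4$.

The volumes $V_n$ of $\Gamma_n\backslash\mathbb H^r$ tend to infinity, so we may assume that $V_{n_0}\ge1$. Let $N\ge N_0:=2V_{n_0}T^r/\rho$. Take the largest $n$ with $2V_nT^r\le\rho N$, and let $\Gamma=\Gamma_n$ and $V=V_n$. Since $V_{n+1}\le81^rV_n$,
$$N/V\le2(81T)^r/\rho .\tag{2}$$

Choose the $N$ points $p_x$ by Lemmas 4 and 5, with $D=2VT^r\le\rho N$.

For a test $F$, let $\bar F=\int\mathbb E_pF\,dm(p)$. With $f$ as in Lemma 3, we have $\|f\|^2\le\langle f,1\rangle=\bar F$ and $\mathbb E_pF-\bar F=\langle f,\psi_p\rangle$. So every test satisfies
$$\sum_{x\in\mathcal X}\big(\mathbb E_{p_x}F-\bar F\big)^2\le4\rho N\bar F .\tag{3}$$

*Step 2: the number of dummies.* Fix $y\in\mathbb H^r$. The set $O=\{y':u(y_j,y'_j)\le1\text{ for all }j\}$ has measure $1$. Let $F$ be the indicator of $Y_1\in\Gamma O$. The noise kernel is symmetric, so it preserves $m$. Hence $\bar F\le1/V$.

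Suppose that $u(p,y)\le3r$ and $y'\in O$. The triangle inequality gives
$$[p_j,y'_j]\le2\,[p_j,y_j]\,[y_j,y'_j]\le4\,[p_j,y_j].$$
So $u(p,y')\le4u(p,y)+3r\le15r$, and therefore $\mathbb E_pF\ge e^{-15r}$. By $\Gamma$-invariance, $\mathbb E_{p_x}F\ge e^{-15r}$ for every $x\in S(y)$.

Now (3) yields
$$|S(y)|\,e^{-30r}\le\sum_x(\mathbb E_{p_x}F)^2\le2N\bar F^2+8\rho N\bar F\le10N/V .$$
By (2), we may take $k=\lfloor20\,(81e^{30}T)^r/\rho\rfloor$. Since $\ln(1/\rho)\le8\ln(B/\delta)$, we have $\ln(k+1)=O(T\ln T\cdot\ln(B/\delta))$, with an absolute constant.

*Step 3: privacy.* The reports are a function of the $T$ sets $S(Y_t)\cup\{x\}$. Let $R$ be any event on $T$-tuples of subsets of $\mathcal X$. Let $F$ be the indicator of $(S(Y_1),\dots,S(Y_T))\in R$. This is a test, because $S(\gamma y)=S(y)$.

Every $\lambda\in\Lambda_B$ has $\sum_x\lambda[x]^2\le B/N$. By (3) and the Cauchy–Schwarz inequality,
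$$\Big|\sum_x\lambda[x]\,\mathbb E_{p_x}F-\bar F\Big|\le\sqrt{B/N}\,\sqrt{4\rho N}=\frac\delta4 .$$

Adding $x$ changes $S(Y_t)$ only if $u(p_x,Y_t)>3r$. The variable $u(p_x,Y_t)$ is a sum of $r$ independent exponential variables of mean $1$, so $\mathbb E\,e^{u(p_x,Y_t)/2}=2^r$. Hence it exceeds $3r$ with probability at most $2^re^{-3r/2}\le2^{-r}$. Over all $T$ reports, a change occurs with probability at most $T2^{-r}\le\delta/4$.

Thus for every $\lambda\in\Lambda_B$, the probability that the reported sets lie in $R$ is within $\delta/2$ of $\bar F$. Since $\bar F$ does not depend on $\lambda$, the mechanism provides $(0,\delta)$-DistP for $T$ reports. ∎

*Proof of Corollary 1.* The upper bound is Theorem 2.

For the lower bound, $B/\delta\ge2\cdot10^6$ gives $(B/\delta)^{7/8}\ge10^5e$. Therefore
$$\frac{B^2}{2\cdot10^5\,e^\varepsilon\,\delta}\ge\frac{B/\delta}{10^5e}\ge(B/\delta)^{1/8}.$$
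Since $\lfloor T/2\rfloor\ge T/3$, Theorem 1 gives $k^*+1\ge(B/\delta)^{T/96}$ for all sufficiently large $N$. ∎
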